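# The exact price of removing the zig-zags from a tail index plot, for complete and right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators remove the zig-zags from a tail index plot at the cost of a larger variance. We find the smallest possible cost. Consider Pareto data, complete or right-censored by a Pareto variable of any index. Consider plots of $N$ points whose $j$th point uses only the log-spacings and censoring indicators down to the $j$th largest uncensored observation. For every $m=o(N)$, we determine the increase in the minimax total squared error, for the logarithm of the tail index, that results from allowing only $m$ monotone pieces. With $L=\log(N/m)$, it is asymptotic to $L^2$ for $m=1$, to $4L\log L$ for $m=2$, and to $L\,v(m/L)$ for $m\ge3$. The function $v$ is explicit, with $v(\nu)\sim2\log(1/\nu)$ at zero and $v(\nu)\sim1/(18\nu)$ at infinity. An asymptotically optimal plot is given by a simple recursion. Its error bound persists in probability for Pareto-type tails, under a second-order condition on the hazard rates and the usual restriction on $N$. The same function $v$ strengthens the Cramér–Rao bound, on average over the parameter, in regular one-parameter models.

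## 1. Introduction

### 1.1. Tail index plots and their zig-zags

Let $X_1,\dots,X_n$ be independent positive random variables with distribution function $F$, and suppose that $\overline F=1-F$ is regularly varying with index $-1/\gamma_1<0$. Hill (1975) estimates the tail index $\gamma_1$ by
$$
\frac1k\sum_{i=1}^k i\log\frac{X_{n-i+1:n}}{X_{n-i:n}} .
$$
In practice one plots the estimate against $k$ and looks for a stable region; see Drees, de Haan and Resnick (2000) and Belzile and Davison (2026). The plot is hard to read, because it keeps changing direction. The classical remedies are the kernel weights of Csörgő, Deheuvels and Mason (1985) and the averaging of Resnick and Stărică (1997).

We ask how much accuracy must be lost by any method that removes the zig-zags. In the Pareto model we answer this question, with exact constants, for every number of zig-zags that is small compared with the length of the plot.

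## 2. Tail index plots for censored data

Let $X$ be censored by an independent variable $Y$ with distribution function $G$ and tail index $\gamma_2$. One observes $n$ copies of $Z=\min(X,Y)$ and $\delta=\mathbf 1\{X\le Y\}$. Put $1/\gamma=1/\gamma_1+1/\gamma_2$ and $p=\gamma/\gamma_1$. Complete data correspond to $\gamma_2=\infty$. Write
$$
\xi_i=i\log\frac{Z_{n-i+1:n}}{Z_{n-i:n}},
$$
and let $\delta_{[i]}$ be the indicator attached to $Z_{n-i+1:n}$.

The adapted Hill estimator $\sum_{i\le k}\xi_i/\sum_{i\le k}\delta_{[i]}$ of Beirlant et al. (2007) and Einmahl, Fils-Villetard and Guillou (2008) has asymptotic variance $\gamma_1^2/p$. Worms and Worms (2014) used Kaplan–Meier weights, and Beirlant, Worms and Worms (2019) proved asymptotic normality for $p>1/2$. Other weighted estimators are due to Bladt, Albrecher and Beirlant (2021) and Necir, Guesmia and Meraghni (2026).

Our starting point is the work of Necir and Soltane (2021), who inserted a kernel $K$ into the Kaplan–Meier weights in order to remove the zig-zags. For $p>1/2$ they obtained the asymptotic variance $\gamma_1^2\int_0^1s^{1-1/p}K^2(s)\,ds$. For their recommended triweight kernel, its ratio to $\gamma_1^2/p$ tends to $700/429\approx1.63$ as $p\to1$, and to infinity as $p\downarrow1/2$. It is natural to ask how much of such a loss is necessary.

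The closest mathematical work concerns tracking with adjustment costs. Cai, Rosenbaum and Tankov (2017) derive lower bounds from long-run control problems in which moves, or their sizes, are charged. Cohen et al. (2018) and Nguyen (2026) consider adjustment costs for Bayesian estimates. We borrow the standard verification method of stochastic control. Here, however, moves are free and only reversals count, so each piece of the plot is a monotone follower in the sense of Beneš, Shepp and Witsenhausen (1980). Counting local extremes as a measure of simplicity follows Davies and Kovac (2001). Iterated logarithms also occur in lower bounds for time-uniform estimation; see Duchi and Haque (2024). We know of no earlier exact trade-off between the risk of a sequence of estimators and its number of reversals.

### 2.1. The problem

If $\overline F(x)=x^{-1/\gamma_1}$ and $\overline G(x)=x^{-1/\gamma_2}$ for $x\ge1$, then the $\xi_i$ are exponential with mean $\gamma$, the $\delta_{[i]}$ are Bernoulli$(p)$, and all are independent. We call an infinite sequence with this law the *Pareto model*.

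Let $k_j$ be the position of the $j$th one among the $\delta_{[i]}$. A *plot* is a sequence $T=(T_1,\dots,T_N)$ of estimators of $\theta=\log\gamma_1$ such that $T_j$ is a measurable function of $(\xi_i,\delta_{[i]})_{i\le k_j}$. This restriction gives the horizontal axis its meaning. The adapted Hill, Worms and Necir–Soltane estimators at $k=k_j$ use only these data.

The number $\mathcal P(T)$ of *monotone pieces* is one plus the number of sign changes among the nonzero increments of $T$. The loss is
$$
\mathcal L(T)=\sum_{j=1}^N(T_j-\theta)^2 .
$$
The $j$th term is typically of order $1/j$, so this loss weights all parts of the logarithmic axis equally.

In the Pareto model, the partial sums of the $\xi_i$ form a Poisson process. The indicators split it into independent Poisson processes: the uncensored points $S_j=\sum_{i\le k_j}\xi_i$, of rate $1/\gamma_1$, and the censored points $\Pi$, of rate $1/\gamma_2$. With $\psi$ the digamma function, put
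$$
M_j=\log S_j-\psi(j),\qquad \sigma_j^2=\psi'(j)=\sum_{i\ge j}i^{-2}\in[1/j,2/j].
$$
Then $e^{M_j}$ is the adapted Hill estimator at $k_j$, up to a factor $1+O(1/j)$.

The ratios $S_j/S_{j+1}$ are independent Beta$(j,1)$ variables, and $M_j\to\theta$ almost surely. Hence
$$
M_{j+1}-M_j=\frac{\varepsilon_j}{j},\qquad R_j:=M_j-\theta=-\sum_{i\ge j}\frac{\varepsilon_i}{i},\tag{2.1}
$$
where the $1+\varepsilon_j$ are independent standard exponential variables. Thus $M$ has risk $\sum_{j\le N}\sigma_j^2\sim\log N$. It has about $2e^{-1}(1-e^{-1})N\approx0.465N$ monotone pieces.

### 2.2. A new plot for $\gamma_1$

For $a>0$, let $b=b(a)>a$ solve
$$
\int_{-a}^{b}(a^2-y^2)e^{y^2/2}\,dy=0 .
$$
Define
$$
\tau(a)=2\iint_{-a<y<x<b}e^{(y^2-x^2)/2}\,dy\,dx,\qquad
\kappa(a)=2\iint_{-a<y<x<b}y^2e^{(y^2-x^2)/2}\,dy\,dx,
$$
and define $v$ by
$$
v\big(1/\tau(a)\big)=\kappa(a)/\tau(a).
$$
By Proposition 5.1, $v$ is a positive continuous function on $(0,\infty)$, and
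$$
v(\nu)\sim2\log\frac1\nu\quad(\nu\to0),\qquad v(\nu)\sim\frac1{18\nu}\quad(\nu\to\infty).\tag{2.2}
$$

Our plot is made of runs. A *run* has a direction $s\in\{+1,-1\}$, a lag $u_j>0$ and a tolerance $w_j>0$. Started at index $J$, it sets
$$
sT_j=\max_{J\le i\le j}(sM_i-u_i).\tag{2.3}
$$
It is abandoned at the first $j>J$ with $s(T_{j-1}-M_j)>w_j$. At that index the next run starts, with direction $-s$. Throughout a run,
$$
-u_j\le s(T_j-M_j)\le w_j .
$$

Let $m=m_N$ be positive integers with $m=o(N)$, and put
$$
L=\log(N/m),\qquad \nu=m/L,\qquad j_0=\lceil\nu\rceil,
$$
$$
h_{+1}(x)=\sqrt{2x},\qquad h_{-1}(x)=\sqrt{2x}+x .
$$
Suppose that $\nu$ has a limit in $[0,\infty]$. For large $N$, the *ratchet plot* $T^*$ equals $M_j$ for $j<j_0$. It then makes at most $m-j_0+1$ runs, the first starting at $j_0$ with $s=+1$.

The last permitted run, called the *final run*, has infinite tolerance and lag
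$$
u_j=h_s\big(\sigma_j^2\log(NL/j)\big).
$$
The other runs are chosen as follows.

- **(i)** If $\lim\nu>0$, take $u_j=a/\sqrt j$ and $w_j=b(a)/\sqrt j$, where $\tau(a)=(1+1/\log L)/\nu$.
- **(ii)** If $\nu\to0$, take $u_j=h_s(z\sigma_j^2)$ and $w_j=h_{-s}(z\sigma_j^2)$. The *level* $z$ is $z_2=2\log(L\log L)$ in the run preceding the final run. In all earlier runs it is $z_1=\log(1/\nu)+2\log\log(1/\nu)$.

Consecutive runs have opposite directions, so the step joining them can be attached to one of them. Therefore $\mathcal P(T^*)\le m$ for every sample. The estimate of $\gamma_1$ is $\exp T_j^*$.

Section 3 states the results and Section 4 proves them. Auxiliary results are in the Appendix.

## 3. Main results

Put
$$
\Delta(N,m)=\begin{cases}L^2,&m=1,\\ 4L\log L,&m=2,\\ L\,v(m/L),&m\ge3.\end{cases}
$$

**Theorem 3.1.** *Consider the Pareto model with any fixed $\gamma_2\in(0,\infty]$. For every sequence of positive integers $m=o(N)$,*
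$$
\inf_{T:\ \mathcal P(T)\le m}\ \sup_{\gamma_1>0}\mathbf E\,\mathcal L(T)=\sum_{j=1}^N\sigma_j^2+(1+o(1))\,\Delta(N,m).
$$
*If $m/L$ has a limit in $[0,\infty]$, the right side is attained by $T^*$, whose risk does not depend on $(\gamma_1,\gamma_2)$. For $m\ge3$, the formula remains true under the weaker constraint $\sup_{\gamma_1}\mathbf E\,\mathcal P(T)\le m$.*

For Pareto-type data we assume that $F$ and $G$ are continuous, that they are continuously differentiable for large $x$, and that for some $\beta>0$
$$
\frac{xF'(x)}{\overline F(x)}=\frac1{\gamma_1}+O(x^{-\beta}),\qquad
\frac{xG'(x)}{\overline G(x)}=\frac1{\gamma_2}+O(x^{-\beta}),\tag{3.1}
$$
with $\gamma_1,\gamma_2\in(0,\infty)$. For complete data the conditions on $G$ are dropped.

**Theorem 3.2.** *Assume (3.1), with any $p\in(0,1]$. Let $N=N_n\to\infty$ with $\sqrt N(N/n)^{\gamma\beta}=O(1)$. Let $m=o(N)$, with $m/L$ having a limit in $[0,\infty]$. With probability tending to one, $k_N<n$, so that $T^*$ can be computed from the sample. It has at most $m$ monotone pieces, and*
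$$
\sum_{j=1}^N(T^*_j-M_j)^2\le(1+o_{\mathbf P}(1))\Delta(N,m),\qquad
\mathcal L(T^*)\le(1+o_{\mathbf P}(1))\{\log N+\Delta(N,m)\}.
$$
*If $m/L\to\infty$, then also $\max_{j\le N}\sqrt j\,|T_j^*-M_j|\to0$ in probability.*

The function $v$ is not specific to tails. Let $W_1,W_2,\dots$ be independent with density $\exp\ell_\theta$, where $\theta$ ranges over an open interval $\Theta$. Call the model *regular* if the following hold, with dots denoting derivatives in $\theta$.

- $\ell_\theta(w)$ is twice continuously differentiable in $\theta$.
- $\mathbf E_\theta\dot\ell_\theta=0$ and $\mathbf E_\theta\dot\ell_\theta^2=-\mathbf E_\theta\ddot\ell_\theta=I(\theta)$, where $I$ is positive and continuously differentiable.
- $\mathbf E_\theta|\dot\ell_\theta|^3$ and $\mathbf E_\theta\ddot\ell_\theta^2$ are locally bounded.

**Theorem 3.3.** *In a regular model, let $\pi$ be a continuously differentiable density with compact support in $\Theta$ and $\int\pi'^2/\pi<\infty$. Let the estimators $T_k=T_k(W_1,\dots,W_k)$, $k\le N$, satisfy $\int\mathbf E_\theta\mathcal P(T)\,\pi(\theta)\,d\theta\le m$. Then, as $N\to\infty$, uniformly in $m\ge1$ and $T$,*
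$$
\sum_{k=1}^N\int I(\theta)\,\mathbf E_\theta(T_k-\theta)^2\,\pi(\theta)\,d\theta\ \ge\ (1+o(1))\Big\{1+v\Big(\frac m{\log N}\Big)\Big\}\log N .
$$

**Remark 3.1.** The Cramér–Rao bound corresponds to the term $1$ in the braces. By Theorem 3.1, the full bound is attained for complete Pareto data whenever $3\le m=o(N)$.

**Remark 3.2.** Theorem 3.3 also applies to $W_i=(\xi_i,\delta_{[i]})$ in the Pareto model, with $\gamma_2$ fixed, parameter $\gamma_1$ and $I=p/\gamma_1^2$. It therefore bounds the ordinary squared error of plots indexed by all order statistics, including the kernel plots of Necir and Soltane.

### 3.1. Discussion of the price of smoothness

Theorem 3.1 and (2.2) give five regimes. The unconstrained risk is asymptotic to $\log N$.

| Monotone pieces | Additional risk, asymptotically |
|---|---|
| $m=1$ | $(\log N)^2$ |
| $m=2$ | $4\log N\,\log\log N$ |
| $3\le m=o(\log N)$ | $2\log N\,\log\{(\log N)/m\}$ |
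| $m\sim\nu\log N$, $0<\nu<\infty$ | $v(\nu)\log N$ |
| $m/\log N\to\infty$, $m=o(N)$ | $\{\log(N/m)\}^2/(18m)$ |

In particular, a plot can have minimax risk $(1+o(1))\log N$ if and only if $m/\log N\to\infty$. In that case Theorem 3.2 shows that the ratchet plot is asymptotically equivalent to the adapted Hill plot at all its points, under weak and strong censoring alike. Its number of pieces can exceed $\log N$ by an arbitrarily slowly growing factor.

The first two regimes arise from rare events. A plot with no reversal left cannot correct an overshoot, so it must stay far from the efficient estimate. With three pieces, this situation can already be made rare enough not to affect the leading term.

## 4. Proofs

The letters $c,C$ denote positive constants that do not depend on $N$. They may depend on a fixed auxiliary number $\eta$. We write $\Delta=\Delta(N,m)$. By passing to subsequences, we may assume that $\nu$ converges in $[0,\infty]$ and that only one of the cases $m=1$, $m=2$, $m\ge3$ occurs.

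### 4.1. Proof of Theorem 3.1: the lower bound

**Step 1: a Bayesian reduction.** Give $1/\gamma_1$ the gamma law with shape $\alpha=N^{-2}$ and rate one. Put
$$
t_j=j+\alpha,\qquad \Gamma_j=(1+S_j)/\gamma_1,\qquad \mathcal F_j=\sigma(S_1,\dots,S_j,\Pi),
$$
with $S_0=0$. Then $T_j$ is $\mathcal F_j$-measurable, and $\Gamma_j$ is gamma with shape $t_j$. The variables $S_1,\dots,S_j$ are functions of the ratios $\Gamma_{i-1}/\Gamma_i$, $i\le j$. By beta–gamma independence, $(\Gamma_i)_{i\ge j}$ is independent of $\mathcal F_j$.

In this subsection only, redefine
$$
M_j=\log(1+S_j)-\psi(t_j),\qquad R_j=M_j-\theta=\log\Gamma_j-\psi(t_j).
$$
Then $M_{j+1}-M_j=\varepsilon_j/t_j$, with $1+\varepsilon_j$ standard exponential. Both $\varepsilon_j$ and $R_j$ are centred and independent of $\mathcal F_j$.

Put $x_j=\sqrt{t_j}(T_j-M_j)$ and $Q=\sum_{j\le N}x_j^2/t_j$. We may assume that the Bayes risk is finite. It equals
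$$
\sum_{j\le N}\psi'(t_j)+\mathbf EQ=\sum_{j\le N}\sigma_j^2+O(N^{-2})+\mathbf EQ .
$$
Since $\Delta\ge c/N$, it suffices to prove $\mathbf EQ\ge(1-o(1))\Delta$.

**Step 2: the case $m\ge3$.** Let $s_j$ be the sign of the last nonzero increment of $T_1,\dots,T_j$, with $s_j=1$ if there is none. This sequence is adapted and changes sign at most $\mathcal P(T)$ times.

For $a>0$, take the function $f$ of Lemma 5.1. It is nondecreasing, with values in $[0,\lambda]$, where $\lambda=a^2\tau(a)-\kappa(a)$. The position that the plot would have if it did not move is
$$
\tilde x_{j+1}=\sqrt{t_{j+1}}(T_j-M_{j+1})=\sqrt{1+1/t_j}\,\big(x_j-\varepsilon_j/\sqrt{t_j}\big).
$$
If $s_{j+1}=s_j$, then $s_jx_{j+1}\ge s_j\tilde x_{j+1}$. Hence $\Phi_j=f(s_jx_j)$ satisfies
$$
\Phi_{j+1}+\lambda\mathbf 1\{s_{j+1}\ne s_j\}\ge f(s_j\tilde x_{j+1}).\tag{4.1}
$$
Apply Lemma 5.1 with $x=s_jx_j$ and $h=-s_j\varepsilon_j/\sqrt{t_j}$. Given $\mathcal F_j$, the variable $h$ has mean zero and variance $1/t_j$. Therefore
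$$
\mathbf E\Phi_{j+1}-\mathbf E\Phi_j+\lambda\mathbf P(s_{j+1}\ne s_j)\ge\frac{a^2-\mathbf Ex_j^2}{t_j}-Cae^{a^2}j^{-3/2}.
$$
Sum over $\lceil e^{2a^2}/a^2\rceil\le j<N$. Using only $\mathbf E\mathcal P(T)\le m$, we obtain
$$
\mathbf EQ\ge a^2\{\log(Na^2)-2a^2-C\}-\lambda(m+1),\tag{4.2}
$$
with an absolute constant $C$. This is trivial if the range of summation is empty.

Choose $a$ with $\tau(a)=1/\nu$. Proposition 5.1 gives $ma^2\ge c$, $a^2\le C\log L$ and $a^2\le Cv(\nu)$. So the expression in braces is at least $L-O(\log L)$. Moreover,
$$
a^2L-\lambda m=Lv(\nu),\qquad \lambda=\frac{L\{a^2-v(\nu)\}}{m}=o\big(Lv(\nu)\big).\tag{4.3}
$$
The last relation is clear if $m\to\infty$. Along subsequences with $m$ bounded, $\nu\to0$ and hence $a^2\sim v(\nu)$. Thus $\mathbf EQ\ge(1-o(1))Lv(\nu)$.

**Step 3: the cases $m=1$ and $m=2$.** We may assume $\mathbf EQ\le\Delta$, so that $\mathbf E\mathcal L\le2L^2$. Fix $\eta\in(0,1/4)$. All indices $i$ below lie in $[N^\eta,N^{1-\eta}]$.

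Let $A_i$ be the event that $T_1,\dots,T_i$ are not all equal. Outside $A_i$ we have $\mathcal L\ge i(T_1-\theta)^2$. The variable $R_1$ has a uniformly bounded density and is independent of $T_1-M_1$. Hence
$$
\mathbf P(A_i^c)\le Ci^{-1/4}+2L^2i^{-1/2}\to0\tag{4.4}
$$
uniformly in $i$.

By Stirling's formula, the density of $\sqrt{t_i}R_i$ is asymptotically equivalent to the standard normal density, uniformly on $[-L-2,L+2]$. If $|x_i|\le z$ and $s_i\sqrt{t_i}R_i\ge z+1$, then $s_i(T_i-\theta)\ge t_i^{-1/2}$. So, for $B\in\mathcal F_i$ and $0\le z\le L$,
$$
\mathbf P(B,\ |x_i|\le z)\le Ce^{(z+2)^2/2}\,\mathbf P\big(B,\ s_i(T_i-\theta)\ge t_i^{-1/2}\big).\tag{4.5}
$$

Let $B_i=A_i\cap\{\mathcal P(T_1,\dots,T_i)=m\}$. On $B_i$ the direction cannot change again. For $B=B_i$, the event on the right of (4.5) therefore forces $\mathcal L\ge N/(4i)$, which has probability at most $8L^2i/N$. Taking $z^2=(2-\eta)\log(N/i)$ gives, for large $N$,
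$$
\mathbf Ex_i^2\ge(2-\eta)\log(N/i)\,\big\{\mathbf P(B_i)-N^{-\eta^2/3}\big\}.\tag{4.6}
$$

If $m=1$, then $B_i=A_i$. Divide (4.6) by $t_i$, sum, and use (4.4) to obtain
$$
\mathbf EQ\ge(1+o(1))(1-\eta/2)(1-2\eta)L^2 .
$$
Letting $\eta\to0$ settles this case.

If $m=2$, let $J$ be the first index at which the plot reverses, and put $N'=N^{1-2\eta}$. Sum (4.6), divided by $t_i$, over $N'\le i\le N^{1-\eta}$. Since $\mathbf EQ\le4L\log L$, this yields
$$
\mathbf P(J\le N')\le C(\log L)/L .
$$
Put $\rho=\lceil L^4\rceil$, and take $B=A_i$ in (4.5), for $N^\eta\le i\le N'/\rho$. On the event on the right, either $i<J\le\rho i$, or the direction $s_i$ is kept until $\rho i$. In the second case $\mathcal L\ge(\rho-1)/2$, which has probability $O(L^{-2})$. Also,
$$
\sum_{N^\eta\le i\le N'/\rho} i^{-1}\mathbf 1\{i<J\le\rho i\}\le(1+\log\rho)\mathbf 1\{J\le N'\}.
$$
With $z^2=(4-\eta)\log L$, it follows that
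$$
\sum_{N^\eta\le i\le N'/\rho}\frac{\mathbf P(A_i,\ |x_i|\le z)}{i}\le Ce^{(z+2)^2/2}\,\frac{\log^2L}{L}=o(L).
$$
Together with (4.4), this gives $\mathbf EQ\ge(4-\eta)(1-3\eta-o(1))L\log L$. Let $\eta\to0$. $\square$

### 4.2. Proof of Theorem 3.1: the upper bound

We return to a fixed $\gamma_1$ and the notation (2.1). Put $d_j=T_j^*-M_j$ and $Q=\sum_{j\le N}d_j^2$.

The construction commutes with translations of $M$. So $d_j$ is measurable with respect to $\mathcal G_j=\sigma(\varepsilon_1,\dots,\varepsilon_{j-1})$, and the runs start at stopping times. The sequence $(R_i)_{i\ge j}$ is independent of $\mathcal G_j$. Hence the risk is $\sum_{j\le N}\sigma_j^2+\mathbf EQ$, which does not depend on the parameters. We prove
$$
\mathbf E(Q-\Delta)_+=o(\Delta).\tag{4.7}
$$

By Lemma 5.2(b), the expected contribution of the final run to $Q$ is at most
$$
CL^2\,\mathbf P(\text{the final run is reached}).\tag{4.8}
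$$

**The case $m=1$.** There is only the final run, and its direction is $+1$. We have
$$
\sum_{j\le N}u_j^2=2\sum_{j\le N}\sigma_j^2\log(NL/j)\sim L^2 ,
$$
so Lemma 5.2(b) gives (4.7).

**The case $m\ge2$, $\nu\to0$.** Here $j_0=1$ and $\log N\sim L$. All runs of a given level $z\in\{z_1,z_2\}$ together contribute at most
$$
\sum_{j\le N}h_{-1}(z\sigma_j^2)^2=(1+o(1))\,2zL.\tag{4.9}
$$

Suppose that a run of level $z$, started at $J$, is abandoned at $j$. By (2.3), for some $i\in[J,j)$,
$$
sR_i-sR_j>h_s(z\sigma_i^2)+h_{-s}(z\sigma_j^2).
$$
By Lemma 5.2(a), the conditional probability, given $\mathcal G_J$, that this happens for some $j\le Je^t$ is at most
$$
Cz(1+t)e^{-z}.\tag{4.10}
$$

Take $z=z_2$ and $t=\log N$. The final run is then reached with probability $o(1/L)$, so (4.8) is $o(L)$. For $m=2$, (4.7) now follows from (4.9).

For $m\ge3$, put $r=m-2$. The runs of level $z_1$ contribute at most $(1+o(1))\Delta$, by (4.9) and (2.2). If the run of level $z_2$ is reached, at least half of the preceding $r$ runs have logarithmic length at most
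$$
t=2(\log N)/r\le7/\nu .
$$
By (4.10), each run is that short with conditional probability at most $\epsilon_N=C/\log(1/\nu)\to0$. So the run of level $z_2$ is reached with probability at most $2^r\epsilon_N^{r/2}$. Since $\log L=\log(1/\nu)+\log m\le Cr\log(1/\nu)$, its expected contribution is at most
$$
Cr(4\epsilon_N)^{r/2}\Delta=o(\Delta).
$$
This proves (4.7).

**The case $\lim\nu>0$.** Now $a$ is bounded, and constants may depend on its bound. We have
$$
a^2\asymp\tau(a)\asymp1/\nu\asymp1/j_0,\qquad \Delta\asymp a^2L,\qquad L':=\sum_{j=j_0}^{N-1}\frac1j=L+O(\log L).
$$

Consider the auxiliary plot that makes runs of type (i) without any limit on their number. Let $D$ be the number of runs that it abandons by time $N$. It agrees with $T^*$ until the final run starts, and the final run is reached only if $D\ge m-j_0$.

For this auxiliary plot, let $s_j$ be the direction of the current run, and put
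$$
y_j=s_j\sqrt j\,(T_j-M_j)/a\in[-1,b/a],\qquad
\tilde y_{j+1}=\sqrt{1+1/j}\,\Big(y_j-\frac{s_j\varepsilon_j}{a\sqrt j}\Big).
$$
If $\tilde y_{j+1}\in[-1,b/a]$, then $y_{j+1}=\tilde y_{j+1}$. Otherwise $y_{j+1}=-1$. A run is abandoned exactly when $\tilde y_{j+1}>b/a$.

Let $\varphi$ and its first three derivatives be bounded uniformly in $N$, and put $\mathcal A\varphi(y)=\{\varphi''(y)+a^2y\varphi'(y)\}/2$. Taylor's formula gives
$$
\mathbf E\big[\varphi(\tilde y_{j+1})-\varphi(y_j)\mid\mathcal G_j\big]=\frac{\mathcal A\varphi(y_j)}{a^2j}+O\big((a^2j)^{-3/2}\big).
$$
Also $\|\varphi(\tilde y_{j+1})-\varphi(y_j)\|_4\le C/(a\sqrt j)$. Sum over $j$, and apply the inequalities of Burkholder and Minkowski to the martingale part. The result is
$$
a^2\sum_{j=j_0}^{N-1}\{\varphi(\tilde y_{j+1})-\varphi(y_{j+1})\}=\sum_{j=j_0}^{N-1}\frac{\mathcal A\varphi(y_j)}{j}+\zeta_\varphi+O(1),\qquad\|\zeta_\varphi\|_4\le Ca\sqrt L,\tag{4.11}
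$$
with a deterministic bound on the $O(1)$ term. We use two test functions.

*The number of runs.* Fix a smooth compactly supported function $\chi\ge0$ equal to one on $[-1,2]$. Define $\varphi_0$ by $\varphi_0(-1)=0$ and
$$
\varphi_0'(y)=2\chi(y)e^{-a^2y^2/2}\int_{-1}^ye^{a^2z^2/2}\,dz .
$$
Then $\varphi_0\ge0$ everywhere, $\varphi_0\ge\tau(a)/a^2$ on $[b/a,\infty)$, and $\mathcal A\varphi_0=1$ on $[-1,b/a]$. So (4.11) gives
$$
\tau(a)D\le L'+\zeta_{\varphi_0}+O(1).\tag{4.12}
$$
On the other hand, $\tau(a)(m-j_0)=L+L/\log L+O(1)$. By Markov's inequality,
$$
\mathbf P(D\ge m-j_0)\le Ca^4L^{-2}\log^4L.\tag{4.13}
$$
Thus (4.8) is $O(a^4\log^4L)=o(\Delta)$.

*The error.* Fix $\eta\in(0,1)$, and define $\varphi_1$ by $\varphi_1(-1)=0$ and
$$
\varphi_1'(y)=2\chi_1(y)e^{-a^2y^2/2}\Big(\eta+\int_{-1}^yz^2e^{a^2z^2/2}\,dz\Big).
$$
Here $0\le\chi_1\le1$ is smooth, equals one on $[-1,b/a]$, and vanishes at distance more than $\eta'$ from that interval. We choose $\eta'\le\eta$, independent of $N$, so small that the bracket is positive on the support of $\chi_1$. The derivatives of $\chi_1$ can then be bounded uniformly in $N$.

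The function $\varphi_1$ is nondecreasing, with total increase at most $\kappa(a)/a^4+C_0\eta$, where $C_0$ does not depend on $\eta$. Also $\mathcal A\varphi_1=y^2$ on $[-1,b/a]$. A term on the left of (4.11) can be positive only when a run is abandoned. Combining (4.11) with (4.12), we obtain
$$
a^2\sum_{j=j_0}^N\frac{y_j^2}{j}\le\frac{\kappa(a)+C_0\eta a^4}{\tau(a)}\,L'+\zeta,\qquad\mathbf E|\zeta|=O(a^2\sqrt L).
$$
The left side bounds the contribution to $Q$ of all runs but the final one. Finally, $\kappa(a)/\tau(a)\sim v(\nu)$ by continuity and (2.2), and $a^4/\tau(a)=O(v(\nu))$. Letting $\eta\to0$ proves (4.7). $\square$

### 4.3. Proof of Theorem 3.2

By Lemma 5.3, it suffices to work in the Pareto model. The first inequality follows from (4.7). For the second, write
$$
\mathcal L(T^*)=\sum_{j\le N}R_j^2+2\sum_{j\le N}d_jR_j+Q .
$$

By (2.1),
$$
\sum_{j\le N}d_jR_j=-\sum_{i\ge1}\frac{\varepsilon_i}{i}\sum_{j\le\min(i,N)}d_j .
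$$
This is a martingale series. Hardy's inequality bounds its second moment by $4\mathbf EQ=O(\Delta)$, so it is $o_{\mathbf P}(\log N+\Delta)$.

The first sum is a nonnegative quadratic form in the $\varepsilon_i$. Its matrix has trace $\sum_{j\le N}\sigma_j^2\sim\log N$ and, again by Hardy's inequality, operator norm at most $4$. The variance of the form is at most a constant times the squared Hilbert–Schmidt norm of this matrix, hence $O(\log N)$. So the first sum is $(1+o_{\mathbf P}(1))\log N$.

If $m/L\to\infty$, then $a\to0$. Outside the event in (4.13), $\sqrt j\,|d_j|\le b<2a$ for all $j\le N$. $\square$

### 4.4. Proof of Theorem 3.3

We combine Step 2 of Section 4.1 with the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995). Let $\theta$ have density $\pi$. We may assume that the risk is finite. Put
$$
e_i=\frac{\dot\ell_\theta(W_i)}{\sqrt I},\qquad U_k=\frac1{\sqrt k}\sum_{i\le k}e_i,\qquad x_k=\sqrt{kI}\,(T_k-\theta)-U_k .
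$$
For fixed data,
$$
\partial_\theta x_k=\frac{I'}{2I}(x_k+2U_k)-\frac1{\sqrt{kI}}\sum_{i\le k}\{\ddot\ell_\theta(W_i)+I\}.
$$
Hence $\|\partial_\theta x_k\|_2\le C(1+\|x_k\|_2)$.

Let $\Psi$ be a function on $\mathbb R$ such that $|\Psi(0)|$ and its Lipschitz constant are at most $B$. It may depend on $W_1,\dots,W_k$, but not on $\theta$. The $\theta$-derivative of
$$
\pi I^{-1/2}\,\Psi(x_k)\prod_{i\le k}e^{\ell_\theta(W_i)}
$$
has integral zero. Integrating also over the data and using the Cauchy–Schwarz inequality, we get
$$
|\mathbf E\,U_k\Psi(x_k)|\le CBk^{-1/2}(1+\mathbf Ex_k^2).\tag{4.14}
$$
With $\Psi(x)=x$, this gives
$$
k\,\mathbf E\,I(T_k-\theta)^2=\mathbf E(x_k+U_k)^2\ge(1-Ck^{-1/2})(1+\mathbf Ex_k^2).\tag{4.15}
$$

In this proof put $L=\log N$ and $\nu=m/L$, and choose $a$ with $\tau(a)=1/\nu$. Define $s_k$ and $\Phi_k$ as before. Then (4.1) holds with
$$
\tilde x_{k+1}=\sqrt{(k+1)I}\,(T_k-\theta)-U_{k+1}=\sqrt{1+1/k}\,(x_k+h),\qquad h=\frac{U_k-\sqrt k\,e_{k+1}}{k+1}.
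$$
Given $\theta,W_1,\dots,W_k$, the first two moments of $h$ are $U_k/(k+1)$ and $(U_k^2+k)/(k+1)^2$. Also $\mathbf E|h|^3\le Ck^{-3/2}$.

Apply Lemma 5.1 at $s_kx_k$ with increment $s_kh$, and bound its linear term by (4.14) with $\Psi(x)=s_kg(s_kx)$. With $\Lambda=ae^{a^2}$, this gives
$$
\mathbf E\Phi_{k+1}-\mathbf E\Phi_k+\lambda\mathbf P(s_{k+1}\ne s_k)\ge\frac{a^2-\mathbf Ex_k^2}{k}-C\Lambda k^{-3/2}(1+\mathbf Ex_k^2).
$$

Since $a^2\le C\log L$, we can choose $k_*$ with $\log k_*=O(\log L)$ and $(1+\Lambda)k_*^{-1/2}\to0$. Sum over $k_*\le k<N$ and use (4.3), whose proof applies unchanged. We obtain
$$
(1+o(1))\sum_{k_*\le k<N}\frac{\mathbf Ex_k^2}{k}\ge(1-o(1))Lv(\nu)-o(1).
$$
Dividing (4.15) by $k$ and summing over the same range completes the proof. $\square$

**Conclusion.** In the Pareto model, the cost of limiting a tail index plot to $m$ monotone pieces is now known, with its exact constant, for every $m=o(N)$. When the plot is indexed by the number of uncensored extremes, this cost does not depend on the censoring. For Pareto-type tails we have proved the upper bound in probability, in the range where the bias does not dominate. For general regular models we have proved the lower bound only.

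## 5. Appendix

**Proposition 5.1.** *The root $b(a)$ exists, is unique, and satisfies $a<b<2a$. The map $\tau$ is a continuous increasing bijection of $(0,\infty)$. With $\nu=1/\tau(a)$,*
$$
\tau(a)\sim9a^2,\quad v(\nu)\sim a^2/2\quad(a\to0),\qquad
\log\tau(a)\sim a^2/2,\quad v(\nu)\sim a^2\quad(a\to\infty).
$$
*Consequently (2.2) holds, $a^2\le Cv(\nu)$, and $c\min(1,1/\nu)\le a^2\le C\log(2+1/\nu)$.*

*Proof.* Put $\omega_a(x)=\int_{-a}^x(a^2-y^2)e^{y^2/2}\,dy$. This function increases on $[-a,a]$ and decreases afterwards. Since $\int_{-a}^{2a}(a^2-y^2)\,dy=0$,
$$
\omega_a(2a)=\int_{-a}^{2a}(a^2-y^2)\big(e^{y^2/2}-e^{a^2/2}\big)\,dy<0 .
$$
This proves the first claim. As $\partial_a\omega_a(x)>0$ for $x>-a$, the implicit function theorem shows that $b$ is continuous and increasing. So is $\tau$.

As $a\to0$, rescaling gives $b/a\to2$. Hence $\tau\sim9a^2$ and
$$
\kappa\sim2\int_{-a}^{2a}y^2(2a-y)\,dy=\tfrac92a^4 .
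$$

For large $a$, note that $\tau$ is the mass, and $\kappa$ the second moment, of the measure on $[-a,b]$ with density
$$
2e^{y^2/2}\int_y^be^{-x^2/2}\,dx .
$$
This density is bounded on $[0,b]$. On $[-a,0]$ it lies between two constant multiples of $e^{y^2/2}$. Thus $\log\tau\sim a^2/2$. Under the normalized measure, $y/a$ is bounded and tends to $-1$ in probability, so $\kappa/\tau\sim a^2$. The remaining bounds follow by continuity. $\square$

**Lemma 5.1.** *Let $g(x)=2e^{-x^2/2}\omega_a(x)$ on $[-a,b]$ and $g=0$ elsewhere. Put $f(x)=\int_{-\infty}^xg$ and $\Lambda=ae^{a^2}$. Then $f$ is nondecreasing from $0$ to $\lambda=a^2\tau(a)-\kappa(a)$. Both $\sup|g|$ and the Lipschitz constant of $g$ are at most $C\Lambda$. There is a function $q$ with $|q|\le C\Lambda$ such that, for all real $x,h$ and all $t\ge1$,*
$$
f\big(\sqrt{1+1/t}\,(x+h)\big)\ge f(x)+\frac{a^2-x^2}{t}+g(x)h+\frac{q(x)}2\Big(h^2-\frac1t\Big)-C\Lambda\big(|h|^3+t^{-3/2}\big).
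$$
*The constant $C$ is absolute.*

*Proof.* The function $g$ is continuous, with $0\le g\le4a^3e^{a^2/2}$, and its integral is $a^2\tau-\kappa$. On $(-a,b)$ it satisfies $g'=2(a^2-x^2)-xg$. Put
$$
r(x)=xg(x),\qquad q(x)=2\{a^2-\min(x^2,b^2)\}-r(x).
$$
The functions $g,r,q$ are Lipschitz. Since $b<2a$, all of $g,g',r,r',xr',q,q'$ are bounded by $C\Lambda$ almost everywhere.

We have $f''=q$ on $(-a,b)$, and $f''=0\ge q$ outside $[-a,b]$. Taylor's formula with integral remainder gives
$$
f(x+h)\ge f(x)+g(x)h+\tfrac12q(x)h^2-C\Lambda|h|^3 .
$$
With $u_0=\frac12\log(1+1/t)$, we also have
$$
f\big(e^{u_0}(x+h)\big)-f(x+h)=\int_0^{u_0}r\big(e^u(x+h)\big)\,du\ge\frac{r(x)}{2t}-C\Lambda\Big(\frac{|h|}t+\frac1{t^2}\Big).
$$
Add the two inequalities, and use $q+r\ge2(a^2-x^2)$ and $|h|/t\le|h|^3+t^{-3/2}$. $\square$

**Lemma 5.2.** *Consider the Pareto model and a deterministic index $J$.*

*(a) For $z\ge2$ and $t>0$, the probability that $sR_i>h_s(z\sigma_i^2)$ for some sign $s$ and some $i\in[J,Je^t]$ is at most $Cz(1+t)e^{-z}$.*

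*(b) A final run started at $J\in[j_0,N]$ satisfies*
$$
\Big(\sum_{j=J}^N(T_j-M_j)^2\Big)^{1/2}\le\Big(\sum_{j=J}^Nu_j^2\Big)^{1/2}+\zeta ,
$$
*where $\zeta$ depends only on $(\varepsilon_i)_{i\ge J}$. Uniformly in $J$ and the direction, $\mathbf E\zeta^2=O(L)$ and $\sum_{j=J}^Nu_j^2=O(L^2)$.*

*Proof.* We have $\log\mathbf Ee^{-u\varepsilon_1}\le u^2/2$ for $u\ge0$, and $\log\mathbf Ee^{u\varepsilon_1}\le u^2/\{2(1-u)\}$ for $0\le u<1$. By (2.1), $(R_l)$ is a reverse martingale. Doob's inequality, the sub-gamma bound (Boucheron, Lugosi and Massart, 2013, Section 2.4) and $1/i\le\sigma_i^2$ give
$$
\mathbf P\Big(\sup_{l\ge i}sR_l>h_s(z\sigma_i^2)\Big)\le e^{-z},\qquad z>0.\tag{5.1}
$$
We apply this on blocks, as in Darling and Robbins (1967).

(a) Split $[J,Je^t]$ into at most $1+z(1+t)$ blocks such that $\sigma_l^2\ge(1-1/z)\sigma_i^2$ on the block with first index $i$. Apply (5.1), with $z-1$ in place of $z$, to each block and each sign.

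(b) Put $z(j)=\log(NL/j)$. Since $\log(N/j_0)\sim L$, we have $5<z(j)\le3L$ on $[j_0,N]$ for large $N$. This gives $\sum u_j^2=O(L^2)$. By (2.3),
$$
|T_j-M_j|\le u_j+|R_j|+V,\qquad V=\max_{J\le l\le N}(sR_l-u_l)_+ .
$$
As $\sum_{j=J}^N\mathbf ER_j^2=O(L)$, it remains to prove $N\,\mathbf EV^2=O(L)$.

Split $[J,N]$ into $O(L^2)$ blocks such that $\sigma_l^2\ge(1-1/L)\sigma_i^2$ on the block with first index $i$. On this block $l\le4i$, and hence $z(l)\sigma_l^2\ge(z(i)-5)\sigma_i^2$.

The function $h_s$ is subadditive. So by (5.1), the maximum of $(sR_l-u_l)_+$ over the block exceeds $h_s(y\sigma_i^2)$ with probability at most $e^{5-z(i)-y}$, for every $y\ge0$. Its second moment is therefore at most
$$
C\sigma_i^2e^{-z(i)}\le \frac{C}{NL}.
$$
Summing over the blocks completes the proof. $\square$

**Lemma 5.3.** *Under the assumptions of Theorem 3.2, let $k=\lceil2N/p\rceil$. Any sequence of events determined by $(\xi_i,\delta_{[i]})_{i\le k}$ whose probability tends to zero in the Pareto model also has probability tending to zero under (3.1). In particular, $\mathbf P(k_N\le k<n)\to1$.*

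*Proof.* Condition on $Z_{n-k:n}=u$, with $u$ large. In random order, the $k$ pairs $(\log(Z/u),\delta)$ with $Z>u$ are independent and identically distributed, and they determine $(\xi_i,\delta_{[i]})_{i\le k}$.

Let $\alpha_1(x)$ and $\alpha_0(x)$ be the left sides in (3.1), for $F$ and $G$ respectively, with $\alpha_0=0$ for complete data. The density of one pair at $(y,d)$ is
$$
\alpha_d(ue^y)\exp\Big\{-\int_0^y(\alpha_0+\alpha_1)(ue^w)\,dw\Big\}.
$$
Its ratio to the corresponding Pareto density is $1+O(u^{-\beta})$, uniformly in $(y,d)$. This ratio has mean one under the Pareto law $\mathbf P_0$. So the likelihood ratio of the $k$ pairs has second moment at most $\exp(Cku^{-2\beta})$, and
$$
\mathbf P(A\mid Z_{n-k:n}=u)\le\big\{\mathbf P_0(A)\exp(Cku^{-2\beta})\big\}^{1/2}.
$$

By (3.1), $\mathbf P(Z>x)\sim cx^{-1/\gamma}$. Hence $Z_{n-k:n}\to\infty$ in probability, and
$$
kZ_{n-k:n}^{-2\beta}=O_{\mathbf P}\big(k(k/n)^{2\gamma\beta}\big)=O_{\mathbf P}(1).
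$$
This proves the first assertion. The second follows because $k=o(n)$ and $\mathbf P_0(k_N>k)\to0$. $\square$
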